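# Weak Metric Regularity of Distance Functions on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask on which complete finite dimensional Riemannian manifolds the distance from every finite union of balls is weakly metrically regular. Off the cut loci of the centers, the answer is an inequality for balanced sums of Hessians. The same inequality is necessary and sufficient for the Karush–Kuhn–Tucker rule to hold, cut points included, in every problem whose constraints are to avoid finitely many balls. On surfaces, it characterizes weak metric regularity at cut points as well. On simply connected manifolds without conjugate points, it is equivalent to the uniqueness of circumcenters. For such manifolds of dimension $n\ge3$, we show that it is not automatic, that it is strictly weaker than the absence of focal points, and that $n$ centers are needed to test it.

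**Keywords** Metric regularity · Distance function · Contingent cone · Circumcenter · Conjugate points

## 1 Introduction

Weak metric regularity, also called metric subregularity, bounds the distance to a level set by the residual. Hosseini and Pouryayevali [1] introduced it on Riemannian manifolds and derived it from strict differentiability and a surjectivity assumption. They also computed contingent cones and proved a multiplier rule under the Mangasarian–Fromovitz constraint qualification. Their first example is the distance from the north pole of a sphere, at the pole. Their second is the squared distance from a $\varphi$-convex set, near that set.

Neither example reaches a point with several shortest paths to the set, and at such points the manifold matters. On the round two-sphere, the distance from a pair of nonantipodal points is not weakly metrically regular at its maximizer. On the round projective plane, the distance from every finite set turns out to be weakly metrically regular everywhere. We ask which manifolds behave in the second way.

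In Euclidean space, avoiding a ball is a reverse convex constraint. Such constraints need no qualification [2, 3] and admit a local error bound [4]. For general smooth systems, Gfrerer [5] gave a second order sufficient condition for an error bound. On manifolds, weak sharp minima and constraint qualifications were studied in [6–8], and second order properties of critical points of distance functions in [9, 10]. Uniqueness of circumcenters is known in nonpositive curvature and for small sets, by convexity arguments [11, 12]. We know of no earlier characterization of the manifolds with either property, or of a link between the two.

Our answer is a condition $(\mathrm B_n)$, where $n$ is the dimension. It allows a ball to be nonconvex, provided that the balls which balance it compensate. It is equivalent to weak metric regularity off the cut loci. At cut points it may hold with equality, and then the second order test gives nothing. We construct feasible curves instead, and prove that on any complete manifold $(\mathrm B_n)$ is equivalent to the multiplier rule for all problems of avoiding finitely many balls. Weak metric regularity at cut points follows if $n=2$ or if the condition is strict. The remaining case, equality at a cut point with $n\ge3$, is left open.

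We then prove that all finite sets have unique circumcenters iff the manifold is simply connected, has no conjugate points and satisfies $(\mathrm B_n)$. Gulliver [13] showed that manifolds without conjugate points can have focal points. For $n\ge3$ we refine this to the following chain, in which no arrow can be reversed, even for universal covers of closed manifolds without conjugate points:
$$\text{no focal points}\ \Rightarrow\ (\mathrm B_n)\ \Rightarrow\ (\mathrm B_{n-1})\ \Rightarrow\cdots\Rightarrow\ (\mathrm B_2).$$
The last condition holds whenever there are no conjugate points.

Section 2 treats weak metric regularity, contingent cones and multipliers. Section 3 treats circumcenters and constructs the manifolds that separate the conditions.

## 2 Metric Regularity

Throughout, $M$ is a smooth, connected, complete Riemannian manifold of finite dimension $n\ge2$. For Jacobi fields and cut loci, see [14]. Following [1], a continuous function $h$ is *weakly metrically regular* at $x$ iff there is $\kappa$ with
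$$d_{h^{-1}(h(x))}(z)\le\kappa\,|h(z)-h(x)|\quad\text{for all }z\text{ near }x.$$
The contingent cone $K_S(x)$ consists of the limits of vectors $v_m$ such that $\exp_x(t_mv_m)\in S$ for some $t_m\downarrow0$.

Given centers $a_i\in M$ and radii $r_i>0$, we define a *clearance function* and its feasible set by
$$h(z):=\min_{1\le i\le k}\bigl(d(z,a_i)-r_i\bigr),\qquad S:=\{h\ge0\}.\tag{1}$$
On $S$, this is the distance from the union of the balls. We call $M$ *regular* iff every clearance function is weakly metrically regular at each of its zeros. Taking equal radii, we see that $d_F$ is then weakly metrically regular everywhere, for every finite $F\neq\emptyset$.

If $h(z)>0$, a shortest path from $z$ to a suitable center meets $h^{-1}(0)$ within distance $h(z)$. Hence $h$ is weakly metrically regular at a zero $x$ iff, for some $\kappa$,
$$d_S(z)\le\kappa\max\{-h(z),0\}\quad\text{for all }z\text{ near }x.\tag{2}$$

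For a unit vector $u\in T_xM$, let $\gamma_u(t):=\exp_x(tu)$, and let $c(u)\in(0,\infty]$ be its cut distance. If $\gamma_u|_{(0,\rho]}$ contains no point conjugate to $x$, put
$$H_u^\rho(v):=\min_V\int_0^\rho\bigl(|V'|^2-\langle R(V,\gamma_u')\gamma_u',V\rangle\bigr)\,dt.$$
Here $V$ runs over the normal fields such that $V(\rho)=0$ and $V(0)$ is the component of $v$ orthogonal to $u$.

**Remark 2.1** The minimum is attained only by a Jacobi field, and it is smooth in $(u,\rho,v)$. For $0\ne v\perp u$, it is strictly decreasing in $\rho$ and tends to $+\infty$ as $\rho\downarrow0$. For $\rho<c(u)$, the form $H_u^\rho$ is the Hessian at $x$ of the distance from $\gamma_u(\rho)$. A manifold without conjugate points has no focal points iff every $H_u^\rho$ is positive definite on $u^\perp$.

**Definition 2.1** A *balanced family* at $x$ consists of unit vectors $u_1,\dots,u_\ell\in T_xM$ and weights $\lambda_i>0$ with $\sum\lambda_i=1$ and $\sum\lambda_iu_i=0$. For $k\ge2$, we say that $M$ satisfies $(\mathrm B_k)$ iff
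$$\sum_{i=1}^{\ell}\lambda_iH_{u_i}^{\rho_i}(v)\ge0\tag{3}$$
for every balanced family with $\ell\le k$, all $0<\rho_i<c(u_i)$, and every $v\ne0$ orthogonal to all $u_i$.

We say that $M$ satisfies $(\mathrm B^+)$ iff no minimizing geodesic has conjugate endpoints, and (3) holds strictly for all $\ell$ and all finite $\rho_i\le c(u_i)$.

**Remark 2.2** (a) The sum in (3) is linear in the weights, so it suffices to test extreme points of the polytope of balancing weights. These give *minimal* families: the $u_i$ span a space of dimension $\ell-1$, and any $\ell-1$ of them are independent. As they lie in $v^\perp$, we have $\ell\le n$. Thus $(\mathrm B_n)$ implies $(\mathrm B_k)$ for every $k$.

(b) Under $(\mathrm B_k)$, inequality (3) is automatically strict for $\ell\le k$ and $\rho_i<c(u_i)$, because the radii can be increased.

(c) Without conjugate points, $(\mathrm B_2)$ holds. Indeed, $H_u^{\rho_1}(v)+H_{-u}^{\rho_2}(v)$ is the index form of a field vanishing at both ends of a geodesic.

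**Lemma 2.1** *If (3) holds whenever $\ell=2$ and $\rho_1=\rho_2<\min_i c(u_i)$, then no minimizing geodesic has conjugate endpoints.*

*Proof* Suppose that $\gamma_u|_{[-\rho,\rho]}$ is minimizing and that a Jacobi field $J\ne0$ vanishes at both ends. The midpoint is not a cut point of either end, so $c(\pm u)>\rho$ and $v:=J(0)\ne0$. Now $H_u^\rho(v)+H_{-u}^\rho(v)=0$, and a slightly larger $\rho$ violates (3). □

Let $x$ be a zero of (1). Call $a_i$ *active* iff $d(x,a_i)=r_i$. Suppose that no minimizing geodesic from $x$ to an active center has conjugate endpoints. Then there are finitely many such geodesics. By the inverse function theorem, the $j$th one extends to a smooth family of geodesics from $z$ to $b$, for $z$ near $x$ and $b$ near its center $a_i$. Let $L_j(z,b)$ be their length. Locally, $d(z,b)$ is the minimum of the $L_j$ belonging to that center.

We call $f_j:=L_j(\cdot,a_i)-r_i$ the *branches* of $h$ at $x$. If $u_j(z)$ denotes the initial direction of the geodesic to $a_i$, then $f_j(x)=0$ and, near $x$,
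$$h=\min_jf_j,\qquad\nabla f_j=-u_j,\qquad\operatorname{Hess}f_j(v,v)=H_{u_j(z)}^{L_j(z,a_i)}(v).$$

The next lemma adapts the arguments of [4, 5].

**Lemma 2.2** *In this situation, suppose that (2) fails for every $\kappa$. Then there are a balanced family $(u_j(x),\lambda_j)_{j\in J}$ and points $z_m=\exp_x(t_mv_m)$, with $t_m\downarrow0$ and $v_m\to v$, $|v|=1$, such that*
$$f_j(z_m)=h(z_m)<0\ \text{ and }\ v\perp u_j(x)\quad(j\in J),\qquad\sum_{j\in J}\lambda_j\operatorname{Hess}f_j(v,v)\le0.$$

*Proof* Choose $y_m\to x$ with $\delta_m:=d_S(y_m)>m|h(y_m)|$. Minimize $-h+\frac2m d(\cdot,y_m)$ on the closed ball of radius $\delta_m/2$ about $y_m$. On this ball $h<0$. On its boundary the function exceeds $\delta_m/m$, and hence exceeds its value at $y_m$. So a minimizer $z_m$ is interior.

Consequently, some convex combination of the gradients of the branches with $f_j(z_m)=h(z_m)$ has norm at most $2/m$. Pass to a subsequence along which the weights and the unit directions $v_m$ converge, and let $J$ be the support of the limit weights.

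For $j\in J$ we have $df_j(v)\le0$, and balance forces equality. Finally, $\sum_J\lambda_jf_j$ vanishes to first order at $x$ and is negative at $z_m$. Taylor's formula gives the last inequality. □

**Theorem 2.1** *The manifold $M$ satisfies $(\mathrm B_k)$ iff every clearance function with at most $k$ centers is weakly metrically regular at each zero outside the cut loci of its centers. Moreover,*
$$(\mathrm B^+)\ \Rightarrow\ M\text{ is regular}\ \Rightarrow\ (\mathrm B_n).$$

*Proof* Both sufficiency statements follow from Lemma 2.2, using Remark 2.2(b) for the first.

For necessity, take data as in (3), and set $a_i:=\gamma_{u_i}(\rho_i)$ and $r_i:=\rho_i$. The function $\sum\lambda_if_i$ vanishes to first order at $x$ and is nonnegative on $S$. Therefore
$$v\in K_S(x)\quad\Longrightarrow\quad\sum\lambda_iH_{u_i}^{\rho_i}(v)\ge0.\tag{4}$$
Since $v\perp u_i$, we have $h(\exp_xtv)=O(t^2)$. Hence (2) gives $v\in K_S(x)$. □

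At a cut point, (3) may become an equality. Such a weak inequality at a single point does not determine the contingent cone, as the planar system $\pm y-x^4\ge0$ shows. We shall use that it also holds at all nearby points.

For $x\in S$, let $U(x)$ be the set of initial directions of minimizing geodesics from $x$ to active centers, and put
$$L(x):=\{v\in T_xM:\langle u,v\rangle\le0\text{ for all }u\in U(x)\}.$$
The first variation formula gives $K_S(x)\subseteq L(x)$.

Step 1 below is a variant, away from conjugate points, of the Lipschitz continuity of the cut distance [15]. Differential inequalities like the one in Step 3 are used in optimal transport; see [16].

**Lemma 2.3** *Assume $(\mathrm B_n)$. For every clearance function, every $x\in S$ and every $v_0\in L(x)$, there is a $C^1$ curve $\gamma:[0,T]\to S$ with $\gamma(0)=x$ and $\gamma'(0)=v_0$.*

*Proof* We may assume that $h(x)=0$ and $v_0\ne0$. By Lemma 2.1, $h$ has branches at $x$. Let $I:=\{i:df_i(v_0)=0\}$. The other branches increase along any $C^1$ curve with initial velocity $v_0$, so we may assume that $I\ne\emptyset$. Below, $(z,v)$ lies in a small neighborhood of $(x,v_0)$ in $TM$, and $C$ denotes constants independent of $(z,v)$.

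*Step 1.* For a unit vector $u\in T_zM$ near $u_i(z)$, we claim that
$$c(u)\ge L_i(z,a)-C\bigl(|u-u_i(z)|+f_i(z)-h(z)\bigr),\tag{5}$$
where $a$ is the center of the $i$th branch.

For each branch $j$ of this center, put $\psi_j(u,\rho):=L_j(z,\gamma_u(\rho))-\rho$. For $\rho$ near $d(x,a)$ we have $\psi_i\equiv0$, and $\gamma_u|_{[0,\rho]}$ is minimizing iff all $\psi_j(u,\rho)\ge0$. Distinct minimizing geodesics from $x$ arrive at $a$ in distinct directions. So, for $j\ne i$, the derivative $\partial_\rho\psi_j$ is bounded above by a negative constant. Also,
$$\psi_j\bigl(u_i(z),L_i(z,a)\bigr)=f_j(z)-f_i(z)\ge h(z)-f_i(z).$$
As $\psi_j$ is Lipschitz in $u$, this proves (5).

*Step 2.* Put $e_i(z,v):=|df_i(v)|+f_i(z)-h(z)$. For every probability vector $(\lambda_i)_{i\in I}$, with $b:=\sum\lambda_iu_i(z)$, we claim that
$$\sum\lambda_i\operatorname{Hess}f_i(v,v)\ge-C|b|-C\sum\lambda_ie_i(z,v).\tag{6}$$
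This is trivial if $|b|$ exceeds a fixed small number.

Otherwise, let $p_i$ be the projection of $u_i(z)-b$ onto $v^\perp$. Put $\tilde u_i:=p_i/|p_i|$ and $\tilde\lambda_i:=\lambda_i|p_i|$. Then $\sum\tilde\lambda_i\tilde u_i=0$, and
$$|\tilde u_i-u_i(z)|+\bigl||p_i|-1\bigr|\le C(|b|+e_i).$$
Let $\rho_i$ be the right-hand side of (5) for $u=\tilde u_i$. By Remark 2.2(a) and continuity in the radii, $\sum\tilde\lambda_iH_{\tilde u_i}^{\rho_i}(v)\ge0$. Since $H$ is smooth, the $i$th term differs from $\lambda_i\operatorname{Hess}f_i(v,v)$ by at most $C\lambda_i(|b|+e_i)$. This proves (6).

*Step 3.* Fix the constant $C$ of (6). Let $W(z,v)$ be the set of $w\in T_zM$ with $|w|\le C$ and
$$\operatorname{Hess}f_i(v,v)+df_i(w)\ge-Ce_i(z,v)\quad\text{for all }i\in I.$$
By (6) and the minimax theorem, $W(z,v)\ne\emptyset$. The map $W$ is bounded, has convex values and has a closed graph. A differential inclusion with such a right-hand side has a local absolutely continuous solution [17, Chap. 2, Sect. 1]. Applying this in a chart of $TM$, we obtain a $C^{1,1}$ curve with $\gamma(0)=x$, $\gamma'(0)=v_0$ and $\nabla_{\gamma'}\gamma'\in W(\gamma,\gamma')$ almost everywhere.

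Take $T$ small, and set $y_i:=f_i\circ\gamma$ and $\mu:=\max_{[0,T]}(-h\circ\gamma)\ge0$. For $i\in I$ we have $y_i(0)=y_i'(0)=0$ and
$$y_i''+\alpha_iy_i'+\beta_iy_i\ge-C\mu,\qquad\alpha_i:=C\operatorname{sgn}y_i',\quad\beta_i:=C\operatorname{sgn}y_i.$$
Consider the solution of the homogeneous linear equation with value $0$ and derivative $1$ at time $s$. If $T$ is small in terms of $C$, it lies between $0$ and $2(t-s)$ for $s\le t\le T$. Variation of constants gives $y_i\ge-C\mu T^2$.

The branches outside $I$ are nonnegative along $\gamma$. Hence $\mu\le C\mu T^2$, and so $\mu=0$ for small $T$. □

**Theorem 2.2** (Karush–Kuhn–Tucker Rule) *The following are equivalent.*

(i) *$M$ satisfies $(\mathrm B_n)$.*

(ii) *$K_S(x)=L(x)$ for every clearance function and every $x\in S$.*

(iii) *For all centers and radii and every differentiable $f$, each local minimizer $x$ of*
$$\min\{f(z)\mid d(z,a_i)\ge r_i,\ i=1,\dots,k\}$$
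*satisfies $\nabla f(x)+\sum\mu_ju_j=0$ for finitely many $u_j\in U(x)$ and $\mu_j\ge0$.*

*Proof* Assume (i). Lemma 2.3 gives (ii). At a local minimizer, $df(x)\ge0$ on $K_S(x)=L(x)$. Since $U(x)$ is finite, Farkas' lemma gives (iii).

Now suppose that (3) fails for a unit vector $v$, and take the balls used in (4). Add small balls whose boundaries pass through $x$, with centers in the directions $-v,\pm e_1,\dots,\pm e_{n-1}$, where the $e_j$ form an orthonormal basis of $v^\perp$. Then $L(x)=\mathbb R_+v$, while (4) gives $K_S(x)=\{0\}$. So (ii) fails.

Moreover, $x$ is isolated in $S$, and is therefore a local minimizer of every $f$. Choosing $\nabla f(x)=-v$ shows that (iii) fails. □

We return to weak metric regularity at cut points.

**Theorem 2.3** (a) *A complete surface is regular iff it satisfies $(\mathrm B_2)$.*

(b) *A metric $g$ on a closed manifold satisfies $(\mathrm B^+)$ iff all smooth metrics in some $C^2$ neighborhood of $g$ are regular.*

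*Proof* (a) Necessity is part of Theorem 2.1. Assume $(\mathrm B_2)$, suppose that (2) fails, and apply Lemma 2.2. Since $n=2$, two branches in $J$, say $f_1$ and $f_2$, have opposite gradients at $x$. Every branch satisfies $f_j(z_m)\ge f_1(z_m)=o(t_m)$, so $v\in L(x)$.

Choose coordinates $(s,\tau)$ centered at $x$, with $\tau=f_1-f_2$ and $ds(v)=1$. Near $x$ we have $\partial_\tau f_1>0>\partial_\tau f_2$, and hence $h(s,\tau)\le f_1(s,0)$. The feasible curve of Lemma 2.3 therefore gives $f_1(s,0)\ge0$ for all small $s>0$. But $z_m=(s_m,0)$ with $s_m>0$ and $f_1(z_m)<0$, a contradiction.

(b) Assume $(\mathrm B^+)$, and let $g_m\to g$ in $C^2$. Any sequence of $g_m$-minimizing geodesics subconverges to a $g$-minimizing geodesic, possibly constant, and the Jacobi equations converge. So, for large $m$, no $g_m$-minimizing geodesic has conjugate endpoints. Along such a subsequence the forms $H$ converge, or tend to $+\infty$ on unit normal vectors if the lengths tend to zero.

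Suppose that infinitely many $g_m$ had a nonpositive sum (3). We may take $\ell\le n$ and $|v|=1$. Passing to a limit and discarding the terms whose weights tend to zero, we contradict $(\mathrm B^+)$. Thus $(\mathrm B^+)$ is an open condition, and Theorem 2.1 applies.

Conversely, suppose that $g$ is regular but fails $(\mathrm B^+)$. By Theorem 2.1 and Lemma 2.1, equality holds in (3) for a minimal family with finite $\rho_i\le c(u_i)$. Consider the finitely many minimizing geodesics from $x$ to the points $\gamma_{u_i}(\rho_i)$. Those not starting in the direction $u_1$ miss a small ball about $\gamma_{u_1}(\rho_1/2)$. Let $\psi$ be the squared distance from $\gamma_{u_1}([0,\rho_1])$, multiplied by a nonnegative bump function in this ball which is positive at its center.

For $e^{-\varepsilon\psi}g$, all these curves remain geodesics of the same length. They remain minimizing for small $\varepsilon>0$: any new minimizer is close to one of them, and then equals it by the inverse function theorem. The curvature along $\gamma_{u_1}$ has increased, so the sum (3) becomes negative. It stays negative when the radii are slightly decreased. By Theorem 2.1, the new metric is not regular. □

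**Example 2.1** Manifolds without focal points satisfy $(\mathrm B^+)$, so they are regular. On the unit sphere, $H_u^\rho(v)=|v|^2\cot\rho$ for $v\perp u$, and $(\mathrm B_2)$ fails for $\rho_1=\rho_2>\pi/2$. On real projective space $c(u)=\pi/2$, so $(\mathrm B_n)$ holds although $(\mathrm B^+)$ does not.

**Example 2.2** If the sectional curvature is at most $1$ and the diameter is less than $\pi/2$, then comparison with the sphere gives $(\mathrm B^+)$. Extending an example of Gromov, Bavard [18] proved that every closed orientable three-manifold has metrics of curvature at most $1$ and arbitrarily small diameter. Hence all of them, including $S^3$, carry regular metrics.

**Corollary 2.1** *For a complete simply connected surface, the following are equivalent: it is regular; $d_F$ is weakly metrically regular everywhere for every two-point set $F$; it has no conjugate points. A closed surface carries a regular metric iff it is not diffeomorphic to $S^2$.*

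*Proof* The third property implies the first by Remark 2.2(c) and Theorem 2.3, and the first implies the second. Assume the second. By the proof of Theorem 2.1 and Lemma 2.1, no minimizing geodesic has conjugate endpoints. So every cut point is reached by at least two minimizing geodesics.

We now use a classical argument; cf. [19]. If $p$ has a cut point, two minimizing geodesics from $p$ bound a compact disc. The geodesic bisecting its angle at $p$ cannot leave the disc while minimizing, so its cut point lies in the disc. Together with a second minimizing geodesic to that point, it bounds a subdisc with at most half the angle.

Repeating this and taking a limit, we find a minimizing geodesic at whose end $\exp_p$ is not locally injective. This is a contradiction. Thus there are no cut points, and hence no conjugate points.

In particular, $S^2$ has no regular metric. The round projective plane is regular by Example 2.1 and Theorem 2.3. Every other closed surface has a metric of nonpositive curvature. □

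## 3 A Minimax Problem

A *circumcenter* of a nonempty compact set $F\subset M$ is a solution of
$$\min_{x\in M}\ \max_{a\in F}\ d(x,a).$$
Solutions exist by completeness. We show that their uniqueness, a global property of the distance to the farthest point, is governed by the regularity of the distance to the nearest point.

**Theorem 3.1** *For $k\ge2$, the following are equivalent.*

(i) *Every nonempty set of at most $k$ points has a unique circumcenter.*

(ii) *$M$ is simply connected without conjugate points, and $d_F$ is weakly metrically regular everywhere whenever $1\le|F|\le k$.*

(iii) *$M$ is simply connected without conjugate points and satisfies $(\mathrm B_k)$.*

*These conditions imply that every nonempty intersection of at most $k$ closed balls is connected. If $k\ge n$, they imply that every nonempty compact set has a unique circumcenter.*

*Proof* Being simply connected without conjugate points is equivalent to $c\equiv\infty$. In that case it suffices to check (3) for equal radii, since each $\rho_i$ can be increased to the largest one. So Theorem 2.1 and its proof show that (ii) and (iii) are equivalent.

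(iii) ⇒ (i). Consider at most $k$ smooth functions $g_i:=d(\cdot,a_i)^2-r_i^2$, and let $G:=\max g_i$. Call $x$ *stationary* iff zero lies in the convex hull of the gradients of those $g_i$ with $g_i(x)=G(x)$.

Every stationary point is a strict local minimizer. This is clear if $x=a_i$ for such an index. Otherwise, the directions to some of these centers form a balanced family. A sequence $z_m\to x$ with $z_m\ne x$ and $G(z_m)\le G(x)$ would give a nonpositive sum (3), as in Lemma 2.2. This contradicts Remark 2.2(b).

Suppose that $y_0,y_1$ lie in different components of $\{G\le t\}$. Let $t^*$ be the infimum of the levels at which they lie in one component. A decreasing intersection of compact connected sets is connected. Hence $t^*>t$, and some compact connected set $Z\subseteq\{G\le t^*\}$ contains both points.

No point of $Z\cap\{G=t^*\}$ is stationary, since it would be isolated in $Z$. A partition of unity gives a compactly supported vector field $X$, vanishing at $y_0,y_1$, such that $dg_i(X)<0$ on $Z\cap\{g_i=t^*\}$ for every $i$. For a short time its flow moves $Z$ into $\{G<t^*\}$, contradicting the choice of $t^*$.

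Thus all sublevel sets of $G$ are connected, which proves the assertion on balls. The set of minimizers is connected and discrete, so it is a single point. Taking all $r_i=0$ gives (i).

(i) ⇒ (iii). The circumcenters of two points are their midpoints, so minimizing geodesics are unique. For fixed $x$, the map sending $y$ to the initial velocity of the minimizing geodesic $[0,1]\to M$ from $x$ to $y$ is therefore continuous, injective and proper. By invariance of domain it is onto $T_xM$. Hence $c\equiv\infty$.

Fix $2\le\ell\le\min\{k,n\}$. Let $\mathcal N$ be the set of tuples $(x,\rho,u_1,\dots,u_\ell)$, where $\rho>0$ and the $u_i$ form a minimal balanced family at $x$. By choosing first the span of the $u_i$, we see that $\mathcal N$ is a manifold of dimension
$$n+1+(\ell-1)(n-\ell+1)+\ell(\ell-2)=\ell n.$$
Define $\Phi:\mathcal N\to M^\ell$ by $a_i:=\gamma_{u_i}(\rho)$. Let $\Omega$ be the closed set of tuples for which $x$ is the circumcenter of $a_1,\dots,a_\ell$.

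We claim that $\Omega$ is open. Take $\omega\in\Omega$. By uniqueness, the circumcenter $x'$ of a tuple $(a_i')$ near $\Phi(\omega)$ depends continuously on the tuple. So do the directions $u_i'$ from $x'$ to $a_i'$. Optimality puts zero in the convex hull of the directions to the farthest points. Any $\ell-1$ of the $u_i'$ are independent, so all the $a_i'$ are farthest, and the $u_i'$ form a minimal balanced family.

This defines a continuous local section of $\Phi$ through $\omega$, with values in $\Omega$. Since $\dim\mathcal N=\dim M^\ell$, invariance of domain proves the claim.

Now fix $x$ and a minimal balanced family. For small $\rho$, the function $\sum\lambda_id(\cdot,a_i)^2$ is convex on the ball of radius $3\rho$ about $x$ and is critical at $x$. So the tuple lies in $\Omega$. Since $\Omega$ is open and closed, it lies in $\Omega$ for every $\rho>0$.

Near $x$, the points equidistant from the $a_i$ form a submanifold with tangent space $\{u_1,\dots,u_\ell\}^\perp$. On it, $x$ minimizes $\sum\lambda_id(\cdot,a_i)$, whose differential on $M$ vanishes at $x$. This gives (3).

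Finally, let $k\ge n$. By Remark 2.2(a), the above applies to all finite sets. A circumcenter $x$ of a compact set $F$ is stationary for a finite set of farthest points, by first order optimality and Carathéodory's theorem. It is then isolated in a connected sublevel set, so it is the unique circumcenter of that finite set. Hence it is the unique circumcenter of $F$. □

By Example 2.2, the assumption on conjugate points cannot be removed from (ii) in dimension three.

It remains to separate the conditions. Like Gulliver [13], we insert positive curvature into a hyperbolic manifold. We concentrate it in thin tubes, so that only geodesics running along a tube are affected.

**Theorem 3.2** (a) *For $2\le k<n$, there is a closed $n$-manifold without conjugate points whose universal cover satisfies $(\mathrm B_k)$ but not $(\mathrm B_{k+1})$.*

(b) *For $n\ge2$, there is a closed $n$-manifold with focal points and without conjugate points whose universal cover satisfies $(\mathrm B_n)$.*

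*Proof* *Step 1: a scalar model.* Fix a smooth function $q_0\ge0$, not identically zero, supported in $[1,2]$. For $q=\theta q_0$, let $y$ solve $y''=(1-q)y$ with $y=e^{-t}$ for $t\ge2$.

For large $\theta$, the function $y$ has a zero in $[0,2]$. For the first such $\theta$ the zero is at $0$, because zeros are simple. As $\theta$ increases from $0$ to this value, $-y'(0)/y(0)$ passes continuously from $1$ to $-\infty$. Fix $\theta$ so that
$$y>0\text{ on }[0,\infty),\qquad -y'(0)/y(0)=-\tfrac1{2n}.$$
Since $y''=y$ for $t\le0$, we have $y>0$ on $\mathbb R$.

Let $z$ be the solution equal to $e^t$ for $t\le1$. The constant $z'y-zy'$ is positive, so $z/y$ increases and $z>0$. Put $\eta_+:=-y'/y$ and $\eta_-:=z'/z$. Since $q\ge0$, both are at most $1$. Thus
$$\eta_++\eta_->0,\qquad-1<\eta_\pm\le1,\qquad\eta_+(0)=-\tfrac1{2n},\qquad\eta_-(0)=1.\tag{7}$$

*Step 2: the metrics.* Fix a point $o$ in hyperbolic space $(\mathbb H^n,g_0)$. In case (a), let $E\subset T_o\mathbb H^n$ consist of $k+1$ unit vectors with mutual inner products $-1/k$. In case (b), let $E$ consist of one unit vector. The lines $\sigma_e(t):=\exp_o(te)$, $e\in E$, meet only at $o$. Let $\delta_e$ be the distance from $\sigma_e$, and let $s_e$ be the parameter of the nearest point on it.

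Choose a smooth compactly supported function $\chi$ on $[0,\infty)$ with $\chi(t)=t^2/2$ near $0$ and $\chi''\le1$. (Let it level off and then descend slowly to zero.) Put
$$\phi_m:=-\sum_{e\in E}q(s_e)\,m^{-2}\chi(m\delta_e).$$
For large $m$, its support consists of disjoint tubes of radius $O(1/m)$ inside the ball $B$ of radius $3$ about $o$.

Closed hyperbolic manifolds exist in every dimension [20]. By residual finiteness, they can have arbitrarily large injectivity radius. So choose a torsion-free cocompact lattice $\Gamma_m$ such that distinct points of $\Gamma_mo$ are at distance at least $m$. Extend $\phi_m$ periodically and set $g_m:=e^{2\phi_m}g_0$. Then $g_m\to g_0$ in $C^1$.

The Hessian of $\delta_e$ has eigenvalues $0$ in the radial direction, $\tanh\delta_e$ in the $s_e$ direction, and $\coth\delta_e$ in the others. Since $\chi''\le1$ and $\chi'(t)\le t$, in the tube about $\sigma_e$ we have
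$$-\operatorname{Hess}\phi_m\le q(s_e)(g_0-ds_e^2)+O(1/m)\,g_0.$$
The formula for a conformal change now bounds the curvature of any plane $\Pi$ containing a unit vector $\xi$:
$$K(\Pi)=-1-\operatorname{tr}_\Pi\operatorname{Hess}\phi_m+O(1/m)\le-1+q(s_e)\bigl(2-ds_e(\xi)^2\bigr)+O(1/m).\tag{8}$$

For $|t|<m-3$, the curve $\sigma_e$ remains a unit speed geodesic, and every plane containing $\sigma_e'(t)$ has curvature exactly $-1+q(t)$. Hence, on $e^\perp$,
$$H_e^\rho(v)=-\frac{y_\rho'(0)}{y_\rho(0)}\,|v|^2,\qquad y_\rho:=y-\frac{y(\rho)}{z(\rho)}\,z.$$
By (7), this is negative for a fixed large $\rho$ and all large $m$.

Once we know that $g_m$ has no conjugate points, it follows that it has focal points. In case (a), the family $E$ is balanced and spans a space of dimension $k<n$, so $(\mathrm B_{k+1})$ fails as well.

*Step 3: no conjugate points.* Along a unit speed $g_m$-geodesic $\gamma$, let $p_\gamma$ be the positive part of $1+\max_{\Pi\ni\gamma'}K(\Pi)$. These functions are uniformly bounded and vanish outside the tubes. Suppose that
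$$\eta'=\eta^2-1+p_\gamma\tag{9}$$
has a solution on $[0,\rho]$. Integration by parts shows that the index form of a normal field $V$ with $V(\rho)=0$ is at least
$$\eta(0)|V(0)|^2+\int_0^\rho|V'+\eta V|^2\,dt.\tag{10}$$
We solve (9) backward in time. In this direction the bound $\eta\le1$ is preserved, and increasing $p_\gamma$ decreases the solution.

Suppose that the initial vectors of $g_m$-geodesics $\gamma_m$ converge. Then $\gamma_m$ converges locally in $C^1$ to a hyperbolic geodesic $\gamma$. Put $P(t):=q(t_0\pm t)$ if $\gamma(t)=\sigma_e(t_0\pm t)$, and $P:=0$ otherwise. In the latter case $\gamma$ meets the lines $\sigma_e$ in finitely many points. So (8) and dominated convergence give
$$\max\{p_{\gamma_m},P\}\to P\quad\text{in }L^1_{\rm loc}.\tag{11}$$
With potential $P$, the solution of (9) that equals $1$ for large $t$ is $\eta_\pm(t_0\pm t)$ or the constant $1$, respectively. Call it the *model solution*. It exceeds $-1$ by (7).

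For large $m$, each passage of a geodesic through a translate of $B$ lasts at most $7$. We claim that there is $\beta\in(0,1)$ with the following property for all large $m$: if $\eta\in[1-\beta,1]$ at the exit time, then $\eta$ exists and is at least $-1+\beta$ throughout the passage.

Otherwise, take counterexamples with $\beta\to0$ and $m\to\infty$. Translate them to $B$, and let their exit vectors converge. By (11), comparison and continuous dependence, the solutions are bounded below by functions converging uniformly to a model solution. This is a contradiction.

Between passages we have $p_\gamma=0$ for a time at least $m-6$. There, backward solutions starting in $[-1+\beta,1]$ increase uniformly toward $1$.

Given $\gamma$ and $\rho$, start with $\eta(T)=1$ at a time $T\ge\max\{\rho,m\}$ when $\gamma$ is outside the translates of $B$. For large $m$, induction over the passages shows that $\eta$ exists on $[0,T]$ with values in $[-1+\beta,1]$. By (10), there are no conjugate points, and $H_{\gamma'(0)}^\rho(v)\ge\eta(0)|v|^2$ for normal $v$.

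*Step 4: the balanced inequality.* Put $k:=n$ in case (b). Suppose that $(\mathbb H^n,g_m)$ fails $(\mathrm B_k)$ for infinitely many $m$. Then there are balanced families of at most $k$ directions, at points $x_m$, for which the solutions of Step 3 satisfy
$$\sum_i\lambda_{i,m}\eta_{i,m}(0)<0.$$
We may assume that $o$ is a nearest orbit point to $x_m$. If $d(o,x_m)\to\infty$ along a subsequence, then every $\eta_{i,m}(0)\to1$, which is impossible. So we may assume that the points, directions and weights converge to $x$, $u_i$ and $\lambda_i\ge0$, with $\sum\lambda_iu_i=0$.

At a fixed large time the solutions $\eta_{i,m}$ tend to $1$, because the next translate of $B$ recedes to infinity. By (11), $\liminf\eta_{i,m}(0)\ge\eta_i$, where $\eta_i$ is the value at $0$ of the model solution for $u_i$. Thus $\sum\lambda_i\eta_i\le0$. We show that this sum is positive.

If $x$ lies on none of the lines, the sum is $1$.

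Suppose that $x=\sigma_e(t_0)$ lies on exactly one line. By balance, the total weights $\Lambda_\pm$ of the directions $\pm\sigma_e'(t_0)$ lie in $[0,\frac12]$. The sum is
$$\Lambda_+\eta_+(t_0)+\Lambda_-\eta_-(t_0)+1-\Lambda_+-\Lambda_-.$$
By (7), this is positive at the four corners of $[0,\frac12]^2$, and hence on the whole square.

There remains $x=o$ in case (a). Some $e_0\in E$ is not among the $u_i$. Let $\Lambda$ be the total weight of the directions belonging to $E$. Taking the inner product of $\sum\lambda_iu_i=0$ with $e_0$ gives $1-\Lambda\ge\Lambda/k$. By (7), the sum equals $1-\Lambda-\Lambda/(2n)$, which is positive. This contradiction completes the proof. □

**Example 3.1** Take $n=3$ and $k=2$. We obtain a closed three-manifold without conjugate points whose universal cover contains three points with more than one circumcenter. It also contains a three-point set whose distance function fails to be weakly metrically regular at some point. By Corollary 2.1 and Theorem 3.1, neither phenomenon occurs on the universal cover of a surface without conjugate points.

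## 4 Conclusions

On every complete manifold of dimension $n$, condition $(\mathrm B_n)$ characterizes both the multiplier rule for avoiding finitely many balls and the weak metric regularity of clearance functions off the cut loci. It characterizes regularity at all zeros on surfaces and on simply connected manifolds without conjugate points. On the latter it is equivalent to the uniqueness of circumcenters, and the number $n$ cannot be lowered. On closed manifolds, its strict form characterizes regularity that persists under perturbation of the metric. We have not decided whether $(\mathrm B_n)$ alone gives weak metric regularity at cut points when $n\ge3$.
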